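# Exact Simulation of Lévy Increments in Constant Expected Time per Monotone Piece of the Lévy Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a single algorithm that samples exactly the increments of every real-valued Lévy process whose Lévy density consists of $L$ given monotone pieces. It works in the real-number model, with unit-cost access to the Lévy density, to its moments of order 0, 1 and 2 on intervals, and to its inverse mass function. The expected cost is at most $CL$ for an absolute constant $C$. The bound is therefore uniform over all parameters of the beta, stable-beta and generalized gamma processes, and over all self-decomposable laws. It also holds for sums of $N$ i.i.d. variables with a piecewise monotone density, uniformly in $N$. A path can be refined online, along any fixed sequence of times, at the same expected cost per time plus logarithmic bookkeeping. Finally, the linear dependence on $L$ is optimal, and neither the first nor the second moment can be dropped.

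## 1. Introduction

Nonparametric priors such as the beta process (Hjort, 1990) and the generalized gamma process are specified by a Lévy measure. A realization has infinitely many atoms, and the law of their sum is rarely known in closed form. The usual remedy is to write the process as an infinite series and keep finitely many terms (Ferguson & Klass, 1972; Campbell et al., 2019). This leaves an error, and the work needed for a given accuracy grows with the mass and the activity of the process.

In (Wang & Carin, 2012) the Lévy measures of the beta and gamma processes are decomposed into finite sub-measures. The authors compute the expected number of atoms, the mean and the variance of each sub-process, and obtain a truncation error of order $1/K$ after $K$ rounds. They suggest that the method has been held back by the lack of a universal construction, and that it should extend to other Lévy processes, including those with signed jumps.

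In this paper we give a construction that is universal for piecewise monotone Lévy densities and has no truncation error. It is driven by the same three summaries: mass, mean and variance. The idea is to generate the nine largest atoms and then *round* eight of them to a grid whose mesh is the scale of the remaining atoms. Added together, the rounding errors and the remaining atoms form a variable whose smoothness and tails are controlled independently of the Lévy measure. That variable can be sampled directly.

The main contributions, all in the model of Section 2.2, are as follows.

- We decompose a sum of atoms with any nonincreasing intensity into an explicit part and a smooth part, with bounds that do not depend on the intensity (Theorem 1).
- We sample Lévy increments and i.i.d. sums exactly, at constant expected cost per monotone piece (Theorem 2). No tail, smoothness or power-law assumption is made.
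- We refine a sampled path exactly and online, at times that do not depend on the path (Theorem 3).
- We prove a matching lower bound in the number of pieces, and show that both moments are needed (Theorem 4).

All proofs are in the Supplementary Material below. Throughout, $C$ denotes an absolute constant whose value may change.

## 2. Background

### 2.1. Lévy process and completely random measure

A real-valued Lévy process $X$ with drift $a$, Gaussian variance $\sigma_0^2$ and Lévy measure $\nu$ satisfies (Sato, 1999)

$$\log \mathbb E e^{iuX(t)}=t\Big[iau-\tfrac12\sigma_0^2u^2+\int\big(e^{iux}-1-iux\mathbf 1_{|x|\le1}\big)\,\nu(dx)\Big],\tag{1}$$

where $\int\min(1,x^2)\,\nu(dx)<\infty$. The mass that a completely random measure (Kingman, 1967) without fixed or deterministic part gives to a set, when finite, has a law of this form. In that case $\nu$ lives on $(0,\infty)$, $\sigma_0=0$ and $a=\int_0^1x\,\nu(dx)$.

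### 2.2. Model of computation

We use the real-number model of (Devroye, 1986a). An arithmetic operation, a comparison, an integer part, an elementary function and a uniform random number each cost one step. In this model normal, Poisson and binomial variables can be generated in expected time bounded uniformly in their parameters (Devroye, 1986a, Chapters IX and X).

A measure $\nu$ with density $\rho$ **has $L$ pieces** if we are given $L\ge1$ disjoint open intervals such that $\rho$ is monotone on each and vanishes almost everywhere outside them. The following **queries** also cost one step each:

- **(Q1)** the value $\rho(x)$;
- **(Q2)** the integral $\int_u^v x^j\,\nu(dx)$ for $j\in\{0,1,2\}$, which may be infinite;
- **(Q3)** given $u$, a direction and $y>0$, the nearest $v$ in that direction such that the mass between $u$ and $v$ is $y$.

Endpoints may be infinite. For a Lévy measure, no piece or queried interval has $0$ in its interior. Query (Q3) is the operation that the Ferguson–Klass algorithm performs for every atom. Neither the density nor the characteristic function of $X(t)$ is supplied.

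## 3. Monotone Lévy densities

Let $\nu$ have a nonincreasing density $\rho$ on $(0,\infty)$. Everything reduces to two cases.

- **(P)** $\nu$ is a Lévy measure of infinite mass. The atoms form a Poisson process with mean measure $\nu$, and $S=\lim_{\epsilon\downarrow0}\big(\sum_{x>\epsilon}x-\int_\epsilon^1x\,\nu(dx)\big)$.
- **(I)** $\nu$ is a probability measure. The atoms are $N\ge18$ independent draws from $\nu$, and $S$ is their sum. We write $n=N-9$.

### 3.1. A universal decomposition

Let $r$ be the ninth largest atom, and let $g$ be $\rho$ restricted to $(r,\infty)$ and normalized.

In case (P), the variable $\Gamma=\nu((r,\infty))$ is $\mathrm{Gamma}(9,1)$. We set
$$\nu_r=\nu|_{(0,r)},\qquad \mu=-\int_r^1x\,\nu(dx),$$
where the integral is oriented if $r>1$.

In case (I), the variable $Y=\nu((r,\infty))$ is $\mathrm{Beta}(9,N-8)$. We set
$$\Gamma=nY,\qquad \nu_r=\frac{n}{1-Y}\,\nu|_{(0,r)},\qquad \mu=\int x\,\nu_r(dx).$$

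Given $r$, the eight larger atoms $x_1,\dots,x_8$, taken in random order, are i.i.d. with density $g$. Independently of them, the smaller atoms form a Poisson process, or a sample of size $n$, with mean measure $\nu_r$. Let $R$ be the centered sum of the smaller atoms, and put

$$s^2=\int x^2\,\nu_r(dx),\qquad D=\max(r,s),\qquad \Lambda=D/r.\tag{2}$$

Cut $(r,\infty)$ into the cells $I_k=(r+kD,\,r+(k+1)D]$, $k\ge0$. Write $x_i=r+D(k_i+O_i)$, with $k_i$ an integer and offset $O_i\in(0,1]$. We call $(r,k_1,\dots,k_8)$ the **label**. Then

$$S=A+DH,\qquad A=9r+D\sum_{i=1}^8k_i+\mu,\qquad H=\sum_{i=1}^8O_i+\frac RD.\tag{3}$$

Finally, let $p_k=\int_{I_k}g$ for $k\ge0$, let $p_{-1}=3/\Gamma$, and define

$$\kappa_i=\frac{p_{k_i-1}}{p_{k_i}},\qquad b=600\max(1,\kappa_1\cdots\kappa_8)^{1/8}.\tag{4}$$

A bounded number of queries gives $A$, $D$ and $b$ from the label.

**Theorem 1** *In cases (P) and (I), conditionally on the label, $H$ has a characteristic function $\varphi$ and a continuous density $f$ satisfying*

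$$|\varphi(t)|\le (b/|t|)^8,\qquad f(x)\le F(x):=100\,b\,e^{-|x|/2}.\tag{5}$$

*Moreover $\mathbb E\kappa_1\le C$ and $\mathbb E b^8\le C$.*

Two mechanisms are at work. If $s\le r$, the rounding errors are typically as large as the remainder, and they smooth it. If $s\gg r$, the remainder is nearly Gaussian, apart from a possibly irregular component whose characteristic function is exponentially small in $\Lambda^2$. The rounding errors smooth that component at a price polynomial in $\Lambda$. In both regimes, any heavy tail has been moved into $A$ and $D$.

### 3.2. The variable $H$

The density $f$ cannot be evaluated exactly, but rejection sampling only needs to compare it with a number.

**Lemma 1** *Given the label, there is a deterministic test that decides whether $y<f(x)$ whenever $y\ne f(x)$. It takes $O(1)$ steps if $y\ge F(x)$. For $0<y<F(x)$ its cost $T(x,y)\ge1$ satisfies*

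$$\int_{\mathbb R}\int_0^{F(x)}(1+x^2)\,T(x,y)\,dy\,dx\le Cb^3.\tag{6}$$

The test approximates $f(x)$ to within $O(b\epsilon)$ in roughly $b^2\epsilon^{-2/3}$ steps. This precision is needed only on a set of heights of length $O(b\epsilon)$, so the average cost is finite.

### 3.3. Simulating the increments

#### 3.3.1. Exact simulation

**Simulation procedure** for cases (P) and (I):

1: Sample $\Gamma$ (or $Y$), and obtain $r$ by (Q3).

2: Sample $x_1,\dots,x_8$ from $g$ by (Q3). Keep only their cell indices, and compute $A$, $D$ and $b$.

3: Sample points $(x,y)$ uniformly under the graph of $F$ until the test reports $y<f(x)$.

4: Return $A+Dx$.

Applying the procedure to each piece gives the main result.

**Theorem 2** *In the model of Section 2.2, there are an algorithm and an absolute constant $C$ with the following properties.*

*(a) For every $a$, every $\sigma_0$, every Lévy measure with $L$ pieces and every $t>0$, the algorithm samples $X(t)$ exactly in at most $CL$ expected steps.*

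*(b) For every probability density with $L$ pieces and every $N\ge1$, it samples the sum of $N$ independent draws exactly in at most $CL$ expected steps.*

#### 3.3.2. Related work

The closest methods are Devroye's. Rejection sampling from bounds on a characteristic function is developed in (Devroye, 1981; 1986b). Deciding acceptance by successive approximation is his series method, and Step 3 is an instance of it. Those algorithms take a characteristic function and integrability bounds as input, and their cost depends on the bounds. They do not apply directly to a beta process of small mass, whose increments have unbounded density. In (Devroye, 1988) sums are generated in time uniform in $N$, for a fixed summand law satisfying local limit conditions. Theorem 2(b) is uniform in the law as well.

Other exact samplers exploit a special form of the Lévy density.

- The methods of (Chi, 2012a; 2012b) cover a wide range of finite-variation laws, by comparison with tractable ones such as gamma and stable laws.
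- Exponentially tilted positive stable laws have a uniformly fast generator (Devroye, 2009). Tempered stable laws of infinite variation are treated in (Grabchak, 2026).
- For the Vervaat perpetuity with parameter $\gamma$, the method of (Cloud & Huber, 2017) takes $O(\gamma\log\gamma)$ expected steps for large $\gamma$. See also (Dassios et al., 2019).

We know of no earlier cost bound that is uniform over all beta processes or over all self-decomposable laws.

The other borrowed tools are the ordered atoms of (Ferguson & Klass, 1972), Khinchine's representation of a monotone density as a mixture of uniforms, and Fourier inversion by Poisson summation (Abate & Whitt, 1992). Estimates like (7) below are familiar for unimodal Lévy measures (Bogdan et al., 2014). The mean and variance of the small jumps are used for approximate simulation in (Asmussen & Rosiński, 2001). The new ingredient is the rounding decomposition (3), with its law-independent bounds.

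### 3.4. Conditional simulation

Theorem 2 produces a path at increasing times. It is harder to insert a time between two values that have already been released, since this requires a draw from a bridge. Bridges are explicit for a few processes, such as the gamma process (Avramidis et al., 2003). Retaining the label and the value of $H$ makes refinement possible in general.

**Theorem 3** *Let the Lévy measure have $L$ pieces. Let $t_1,t_2,\dots$ be any deterministic sequence of positive times, in any order, revealed one at a time. There is an algorithm that returns $X(t_j)$ before seeing $t_{j+1}$, with exactly the right joint law. The $j$th request takes at most $CL$ expected steps, plus $O(L\log(j+1))$ steps to maintain search trees.*

The expectation includes the randomness of the earlier values. We claim no bound conditional on a prescribed endpoint, or for times chosen by looking at the path.

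## 4. Lower bounds

Theorem 2 depends on the number of pieces and uses two moments in addition to the mass. None of these can be avoided.

**Theorem 4** *(a) Suppose that, for every Lévy measure with $L$ pieces, the output of an algorithm is within total variation distance $1/10$ of the law of $X(1)$. Then for some such measure it makes at least $\lfloor L/4\rfloor/8$ queries on average.*

*(b) Consider nonincreasing Lévy densities on $(0,1)$, and algorithms that halt almost surely. Without the queries (Q2) for $j=2$, no algorithm samples $X(1)$ exactly for all these densities. Without the queries (Q2) for $j=1$, no algorithm samples the uncompensated sum of the atoms exactly for all those with $\int x\,\nu(dx)<\infty$.*

So the worst-case complexity is $\Theta(L)$, for exact sampling and for sampling with error $1/10$ alike.

## 5. Beta and gamma processes

**Beta and stable-beta processes.** In the homogeneous case the mass of a set has Lévy density proportional to $x^{-1-\sigma}(1-x)^{c+\sigma-1}$ on $(0,1)$ (Teh & Görür, 2009). This is nonincreasing if $c+\sigma\ge1$. Otherwise it has a single turning point, at $(1+\sigma)/(2-c)$. Hence $L\le2$, and the cost is bounded uniformly in the mass, concentration and discount. The queries are incomplete beta integrals and the inverse of one of them.

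The part of the beta process discarded after round $K$ in (Wang & Carin, 2012) has Lévy density proportional to $x^{-1}(1-x)^{c+K}$. Its mass can thus be restored exactly, at a cost independent of $K$.

**Gamma processes and their relatives.** The generalized gamma process has $L=1$. Every self-decomposable law has $L\le2$ (Sato, 1999, Corollary 15.11). This includes the symmetric gamma laws and the exponentially tempered stable laws of every index in $(0,2)$.

Scaling and mixing preserve monotonicity on each half-line. Hence $L\le2$ also holds for any well-defined real linear functional of an inhomogeneous generalized gamma process. The queries then include an integral over the base space.

**Ranked atoms.** Let a completely random measure have an infinite Lévy measure with $L$ pieces. One $\mathrm{Gamma}(k,1)$ variable and one query give its $k$th largest atom. Theorem 2(b) then gives the total of the larger atoms, and Theorem 2(a) the total of the smaller ones. The $k$th normalized weight is thus sampled exactly from one gamma variable and $O(L)$ further expected steps, uniformly in $k$.

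**Elementary cases.** For a power function on an interval, all queries are elementary. So the following are sampled in uniformly bounded expected time with no oracle at all:

- Vervaat perpetuities, which are the beta process increments with $c=1$;
- truncated stable laws;
- sums of any number of i.i.d. Pareto variables.

## 6. Conclusions

For piecewise monotone Lévy densities, the order of the cost of an exact increment is set by the number of monotone pieces alone. Mass, activity, tails and the length of the time interval do not enter the bound.

The results concern one-dimensional laws and exact real arithmetic. The constants in our proofs are large, and we make no claim about the speed of a direct implementation. We leave open a practical version, and a cost bound for refinement at adaptively chosen times.

## Supplementary Material

### A. Proof of Theorem 1

**Moments.** In case (I), $\Gamma$ has density
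$$\frac{N(N-1)\cdots(N-8)}{8!\,n^9}\,\gamma^8(1-\gamma/n)^n,\qquad 0<\gamma<n.$$
Since $N\le2n$, in both cases the density of $\Gamma$ is at most $2^9\gamma^8e^{-\gamma}/8!$. Therefore $\mathbb E\Gamma^{-8}$ and each fixed positive moment of $\Gamma$ are bounded by absolute constants.

Given $r$, the $\kappa_i$ are i.i.d., and
$$\mathbb E[\kappa_i\mid r]\le\sum_{k\ge0}p_{k-1}=1+3/\Gamma.$$
Hence $\mathbb E\kappa_1\le C$ and $\mathbb Eb^8\le600^8\big(1+\mathbb E(1+3/\Gamma)^8\big)\le C$.

From now on we condition on the label. The variables $O_1,\dots,O_8,R$ are then independent.

**The offsets.** We claim that $O_i$ has a nonincreasing density bounded by $\Lambda^3\kappa_i$. That density is $Dg/p_{k_i}$, evaluated on $I_{k_i}$.

If $k_i\ge1$, monotonicity gives $Dg\le p_{k_i-1}$ on this cell. If $k_i=0$, note that the density of $\nu_r$ is at least $\Gamma g(r+)$ throughout $(0,r)$. Thus $s^2\ge\Gamma g(r+)r^3/3$, and so $Dg(r+)\le3\Lambda^3/\Gamma=\Lambda^3p_{-1}$. This proves the claim.

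A nonincreasing density is a mixture of uniform densities on intervals $(0,Z)$, and its supremum is $\mathbb E Z^{-1}$. Consequently
$$|\mathbb Ee^{itO_i}|\le2\Lambda^3\kappa_i/|t|.$$

**The remainder.** In the same way, write $\nu_r=\int_{(0,r]}\mathrm{Unif}(0,z)\,\eta(dz)$. Then $\int z^2\,\eta(dz)=3s^2$, and in case (I) the mass of $\eta$ is $n$.

Let $m(v)=|\sin(v/2)/(v/2)|$, the modulus of the characteristic function of $\mathrm{Unif}(0,1)$. In both cases
$$|\mathbb Ee^{iuR}|\le\exp\Big(-\int(1-m(uz))\,\eta(dz)\Big).$$
For (P), take the real part of the Lévy exponent. For (I), use $(1-v/n)^n\le e^{-v}$.

We have $1-m(v)\ge\min(v^2,1)/30$. Also $\min(u^2z^2,1)\ge z^2\min(u^2,r^{-2})$ for $z\le r$. Therefore

$$|\mathbb Ee^{iuR}|\le\exp\big(-s^2\min(u^2,r^{-2})/10\big).\tag{7}$$

It follows that
$$|\mathbb Ee^{itR/D}|\le\exp\big((1-\min(t^2,\Lambda^2))/10\big).$$
Indeed, either $D=s$ and (7) applies, or $\Lambda=1$ and the right side is at least one.

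**The product.** For $|t|\le\Lambda$, the remainder alone gives
$$|t|\,|\varphi(t)|^{1/8}\le|t|\,e^{(1-t^2)/80}\le4.$$
For $|t|>\Lambda$, the nine factors together give
$$|t|\,|\varphi(t)|^{1/8}\le2\Lambda^3e^{(1-\Lambda^2)/80}(\kappa_1\cdots\kappa_8)^{1/8}\le b.$$
The last step holds because the function of $\Lambda$ is largest at $\Lambda^2=120$, where it is below $600$. This proves the first bound in (5).

**The density.** By Fourier inversion, $f$ exists and is Lipschitz with constant at most
$$\frac1{2\pi}\int|t|\min\big(1,(b/|t|)^8\big)\,dt\le b^2/2.$$
Since $r,s\le D$, and $e^v\le1+v+v^2$ for $|v|\le1$, we have $\mathbb Ee^{\pm R/D}\le e$. Hence $\mathbb Ee^{\pm H}\le e^9$.

For $x\ge0$, the Lipschitz bound places a triangle of area $f(x)^2/b^2$ under the graph of $f$, to the right of $x$. So $f(x)^2/b^2\le\Pr(H\ge x)\le e^{9-x}$. The case $x<0$ is symmetric, and $e^{9/2}<100$. ∎

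### B. Proof of Lemma 1

**Approximating $\varphi$.** Fix an integer $M\ge\max(1,2|t|)$, and put $\delta=(|t|/M)^3$ and $u=t/D$. Let
$$\psi=\int(e^{iux}-1-iux)\,\nu_r(dx).$$
Then $\mathbb Ee^{iuR}$ equals $e^\psi$ in case (P), and $e^{-iu\mu}\big(1+(iu\mu+\psi)/n\big)^n$ in case (I). Both expressions take $O(1)$ steps to evaluate. In both, changing $\psi$ by $\Delta$ changes the value by at most $e^{|\Delta|}-1$.

Partition $(0,r)$ at the points $r(k/M)^3$. On each part, replace $e^{iux}$ by its quadratic Taylor polynomial at the left endpoint $x_0$. The resulting integral takes $O(M)$ queries (Q2). On the first part the new integrand is $-u^2x^2/2$, so infinite mass causes no difficulty.

Writing $x=rv^3$, we have $x-x_0\le3rv^2/M$, and hence $(x-x_0)^3\le27rx^2/M^3$. The error in $\psi$ is therefore at most
$$\frac{|u|^3}{6}\cdot\frac{27rs^2}{M^3}\le4.5\,\delta.$$

The same Taylor rule on $M$ equal parts of $I_{k_i}$ gives $\mathbb Ee^{itO_i}$ to within $\delta/6$. All the true factors have modulus at most one, and $\delta\le1/8$. So $O(M)$ steps give $\varphi(t)$ to within

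$$e^{4.5\delta}(1+\delta/6)^8-1\le12\,(|t|/M)^3.\tag{8}$$

**Approximating $f$.** For $j\ge0$, set
$$\epsilon=2^{-j},\qquad P=|x|+2j+7,\qquad W=b\epsilon^{-1/7},\qquad M=\lceil2b\epsilon^{-11/21}\rceil.$$
By (5), Poisson summation applies:
$$\sum_{l\in\mathbb Z}f(x+lP)=\frac1P\sum_{k\in\mathbb Z}\varphi(2\pi k/P)\,e^{-2\pi ikx/P}.$$
On the right, keep the frequencies of modulus at most $W$, of which there are at most $PW$. Approximate $\varphi$ at each by (8), and let $f_j(x)$ be the real part of the result. There are three errors.

- The terms with $l\ne0$ total at most $200\,b\,e^{-j-3.5}/(1-e^{-3.5})\le7b\epsilon$.
- The omitted frequencies contribute at most $\pi^{-1}\int_{W-1}^\infty(b/t)^8\,dt\le b\epsilon$.
- The use of (8) contributes at most $12W(W/M)^3\le1.5\,b\epsilon$.

Thus $|f_j(x)-f(x)|\le10\,b\,2^{-j}$. The cost is $O(PWM)$, which is at most $Cb^2(1+|x|+j)\,2^{2j/3}$.

**The test.** If $y\ge F(x)$, answer no. Otherwise compute $f_0(x),f_1(x),\dots$ until $|y-f_j(x)|>10\,b\,2^{-j}$, and then compare $y$ with $f_j(x)$.

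Stage $j\ge1$ is reached only if $|y-f(x)|\le40\,b\,2^{-j}$. For every $j\ge0$, the heights in $(0,F(x))$ that reach stage $j$ therefore have total length at most
$$100\,b\min(e^{-|x|/2},2^{-j})\le100\,b\,e^{-|x|/8}\,2^{-3j/4}.$$
So the left side of (6) is at most
$$Cb^3\sum_{j\ge0}2^{-j/12}\int(1+x^2)(1+|x|+j)\,e^{-|x|/8}\,dx\le Cb^3.\qquad∎$$

### C. Proof of Theorem 2

Steps 1 and 2 of the procedure produce the label in $O(1)$ steps. In case (I) one may take $Y=1-\prod_{i=0}^8U_i^{1/(N-i)}$, with independent uniforms $U_i$.

Step 3 is rejection sampling, so the accepted $x$ has density $f$. By (3), the output has the law of $S$. The mean number of trials is $\int F$, and each trial is uniform on a region of that area. By Wald's identity and (6), the expected cost given the label is at most $Cb^3$. By Theorem 1, the unconditional expected cost is at most $C$.

For (b), distribute the $N$ draws among the pieces using at most $L$ binomial variables. On a piece of positive mass, the density is largest at a finite endpoint. The distance of a draw from that endpoint has a nonincreasing density, and each query for this density takes $O(1)$ of the original queries. If the piece receives fewer than 18 draws, generate them by (Q3). Otherwise apply case (I).

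For (a), replace $\nu$ by $t\nu$. By (1), $X(t)$ is the sum of a normal variable and independent contributions from the pieces. For a piece of finite mass, draw the Poisson number of its atoms, apply (b), and subtract the compensator, which takes one query. A piece of infinite mass has $0$ as an endpoint, and its density is nonincreasing in $|x|$. After a reflection if necessary, this is case (P). ∎

### D. Proof of Theorem 3

The Gaussian part is refined by Brownian bridges. The pieces are independent, so we treat one piece, transformed as in Section C.

**The stored state.** The times received so far cut the explored part of the time axis into intervals. Some atoms are *explicit*, and are stored with their sizes and times. The other atoms of an interval are summarized by a *record*, which consists of a label and a value of $H$, together with the measure and count to which they refer.

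A new interval on the right is generated as in Section C. Its ninth largest atom becomes explicit and receives a uniform time. If it has fewer than 18 atoms, all are explicit and there is no record.

The value of the piece at an endpoint is the sum of the explicit atoms to its left and one known number for each interval to its left. That number accounts for the summarized atoms and the drift. A request changes $O(1)$ entries, so balanced search trees with partial sums give the stated bookkeeping cost.

Suppose a new time divides an interval with a record in proportions $\theta_1,\theta_2$. The atoms smaller than $r$ divide into two *children*. In case (P), child $j$ is of type (P) with measure $\theta_j\nu_r$. In case (I), it consists of $N_j$ draws from $\nu_r/n$, where $N_1\sim\mathrm{Bin}(n,\theta_1)$ and $N_2=n-N_1$.

A *split* samples the offsets $O_1,\dots,O_8$ and the data of both children from their conditional law given the parent record. The data of a child are its count, in case (I), and its record. If it has fewer than 18 atoms, the atoms themselves replace the record. The parent's eight rounded atoms then become explicit, with uniform times in the parent interval. The explicit atoms of a child receive uniform times in the child's interval.

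The parent's $H$ is a function of the new variables. By induction, given everything generated so far, the atoms summarized by different records are independent, and each collection has its conditional law given its own record. Hence all outputs have the correct joint law.

The intervals are deterministic. So, given the labels and counts that define its measure and size, each record has the law described in Theorem 1. It therefore suffices to construct a split whose expected cost, averaged over $H\sim f$, is at most $C(1+\kappa_1)$.

Fix the parent label. Subscripts 1 and 2 on $\Gamma,D,H,b,s$ now refer to the children, and child 2 is the one with the larger length (P) or count (I). The symbols $O_1$ and $\kappa_1$ still refer to the parent.

**Step 1: bounds on the children.** By (3), the centered sum of child $j$ is $R_j=A_j'+D_jH_j$, where $A_j'$ is determined by its label. We have $R=R_1+R_2$. For a child with fewer than 18 atoms, set $A_j'=R_j$, $D_j=H_j=0$ and $\Gamma_j=1$. Then

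$$D_j\le D,\qquad |A_j'|\le(18+\Gamma_j)\,r.\tag{9}$$

The first bound holds because passing to fewer and smaller atoms decreases both $r$ and $s$. For the second, $A'_j$ is the sum of nine atoms rounded down, which lies in $[0,9r]$, minus a centering correction. The correction lies in $[0,\Gamma_jr]$ in case (P), and in $[0,(9+\Gamma_j)r]$ in case (I). For a child with fewer than 18 atoms the bound is immediate.

If $\Lambda>6$, then child 2 has a record and

$$s_2^2\ge s^2/4-\Gamma_2r^2.\tag{10}$$

In case (P), the child's measure has second moment at least $s^2/2$, and we remove from it a mass $\Gamma_2$ located below $r$. In case (I), $s^2\le nr^2$ gives $n>36$. Hence $N_2\ge18$ and $N_2-9\ge n/4$. Then (10) follows from $s_2^2\ge(N_2-9)(s^2/n-Y_2r^2)$.

**Step 2: a free variable.** We single out one summand $V$ of
$$H=\sum_iO_i+(R_1+R_2)/D,$$
according to two cases.

*(i) $\Lambda^2>36(1+\Gamma_2)$.* Take $V=D_2H_2/D$. Here $D=s$, and (10) gives $D_2\ge D/3\ge r$. The first cell of child 2 thus has probability one, so $b_2=600\max(1,3/\Gamma_2)$. By (5), the density of $V$ is at most $300\,b_2e^{-|v|/2}$.

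*(ii) Otherwise.* Take $V=O_1$. By Section A, its density is supported on $[0,1]$ and is at most $\Lambda^3\kappa_1\le216(1+\Gamma_2)^{3/2}\kappa_1$.

Let $z$ collect all the variables of the split other than $V$. Let $\mathsf P$ be its law given only the parent label, and let $q_z$ be the density of $V$ given $z$. Given the labels, the offsets and the $H_j$ are independent. So in both cases
$$q_z(v)\le\frac{C(1+\kappa_1)(1+\Gamma_2)^3}{\Gamma_2\,(1+v^2)}.$$

Write $H=V+U(z)$, and let $J$ be the set of children whose $H_j$ belongs to $z$. By (9),
$$|U|\le44+\Gamma_1+\Gamma_2+\sum_{j\in J}|H_j|.$$
Put $\chi(\gamma)=(1+\gamma)^5/\gamma$ and
$$w(z)=\chi(\Gamma_1)\,\chi(\Gamma_2)\prod_{j\in J}(1+H_j^2).$$
Since $1+(u+v)^2\le2(1+u^2)(1+v^2)$, there is an absolute constant $C_1$ such that

$$q_z(h-U(z))\le w(z)\,G(h),\qquad G(h)=\frac{C_1(1+\kappa_1)}{1+h^2}.\tag{11}$$

**Step 3: the proposal.** We construct a routine that either fails or returns $z$, with sub-probability law $c_*w(z)\,\mathsf P(dz)$ for an absolute constant $c_*>0$.

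First draw the counts. The density of $\Gamma_j$ is explicit, and by Section A its product with $\chi$ is at most $Ce^{-\gamma/2}$. A single rejection trial from an exponential law therefore returns $\Gamma_j$ with its law multiplied by $c_1\chi$, for an absolute constant $c_1\le1/32$. Draw the rest of the labels, the required offsets and the atoms of any small child from their ordinary conditional laws.

For $j\in J$, sample $H_j$ from its density reweighted by $1+x^2$. To do so, repeat the following until acceptance: propose $x$ with density proportional to $(1+x^2)e^{-|x|/2}$, choose $y$ uniformly below the child's envelope at $x$, and apply Lemma 1. By (6) the expected cost is at most $Cb_j^3$.

Keep this $H_j$ with probability $\mathbb E(1+H_j^2)/66$, and fail otherwise. The expectation is conditional on the child's label. It is at most 66, and $O(1)$ queries compute it. The net effect is to multiply the law of $H_j$ by $(1+H_j^2)/66$.

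Where a $\Gamma_j$ or an $H_j$ is not to be drawn, flip a coin with success probability $32c_1=c_1\chi(1)$ or $1/66$ respectively. The routine then has the stated law, with $c_*=(c_1/66)^2$. Its expected cost is at most $C$, because $\mathbb E[\chi(\Gamma_j)b_j^3]\le C$ by Cauchy–Schwarz and Section A.

**Step 4: acceptance.** Let $h$ be the stored value of $H$. A trial runs the proposal and draws $y$ uniformly on $(0,w(z)G(h))$. It succeeds if the proposal did not fail and $y<q_z(h-U(z))$. The comparison uses Lemma 1 in case (i) and (Q1) in case (ii). Repeat until a trial succeeds, and then set $V=h-U(z)$.

By (11), one trial succeeds with output $z$ according to the measure
$$\frac{c_*}{G(h)}\,q_z(h-U(z))\,\mathsf P(dz).$$
For almost every $h$, this is proportional to the conditional law of $z$ given $H=h$, and its total mass is $c_*f(h)/G(h)$. The split is therefore exact.

Let $\tau(h)$ be the expected cost of one trial. By Wald's identity, the cost of the split averaged over $h\sim f$ is at most
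$$c_*^{-1}\int\tau(h)\,G(h)\,dh.$$
The proposal and all constant-cost operations contribute at most $C\int G\le C(1+\kappa_1)$ to this integral.

It remains to count the calls to Lemma 1 in case (i) that fall below the child's envelope. The density $1/(wG)$ of $y$ cancels the factors $w$ and $G$. The test is called at the point
$$\big((h-U)D/D_2,\ yD_2/D\big),$$
which for fixed $z$ is an area-preserving function of $(h,y)$. By (6), these calls contribute at most $C\,\mathbb Eb_2^3\le C$.

The averaged cost of a split is thus at most $C(1+\kappa_1)$, and $\mathbb E\kappa_1\le C$ by Theorem 1. ∎

### E. Proof of Theorem 4

**(a)** Let $m=\lfloor L/4\rfloor$, which we may assume is positive, and let $\epsilon=1/(200m)$. Let $u_k$ be the uniform probability measure on $(k,k+\epsilon)$. Take $a=\sigma_0=0$ and
$$\nu_0=\sum_{i=1}^m(3u_{4i+2}+u_{4i+4}).$$
Let $\nu_i$ be obtained by replacing the $i$th term with $u_{4i+1}+3u_{4i+3}$. All these measures share the same list of $4m$ pieces, which can be padded to $L$.

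The difference $\nu_i-\nu_0$ is a third difference, so it annihilates quadratic polynomials. Say that a query *touches* block $i$ if one of its points, supplied or returned, lies in $[4i+1,\,4i+4+\epsilon]$. A query to $\nu_0$ that does not touch block $i$ has the same answer under $\nu_i$.

Under each measure, the fractional parts of the atoms have expected sum $0.01$. So with probability at least $0.99$, $\lfloor X(1)\rfloor$ is the sum of their integer parts. It is odd with probability at most $0.01$ under $\nu_0$, and at least $(1-e^{-8})/2-0.01>0.48$ under $\nu_i$. The output laws of the algorithm under $\nu_0$ and $\nu_i$ are therefore more than $1/4$ apart in total variation.

Couple the two runs by using the same random numbers. They agree until block $i$ is touched, so the run on $\nu_0$ touches block $i$ with probability at least $1/4$. This holds for each $i$, and a query touches at most two blocks. The expected number of queries is thus at least $m/8$.

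**(b)** Use $\rho(x)=x^{-5/2}$ on $(0,1)$ for the first claim, and $\rho(x)=x^{-3/2}$ for the second. The algorithm halts almost surely. Hence there are $\delta\in(0,1)$ and $K<\infty$ such that, with probability at least $1/2$, its output lies in $[-K,K]$ and no query involves a point of $(0,\delta]$. Let $0<h<\delta$.

For the first claim, let $\rho_h=\rho+h^{-4}\mathbf 1_{(0,h)}$. On the event above, all answers are unchanged, since integrals of order 0 or 1 that reach the origin are infinite for both densities. The change adds to $X(1)$ an independent centered variable with jumps at most $h$ and variance $1/(3h)$. By the central limit theorem, $\Pr(|X(1)|\le K)\to0$ as $h\to0$. This contradicts exactness.

For the second claim, let
$$\rho_h=\tfrac12\big(\rho+\min(\rho,\rho(\delta))\big)+c\,h^{-3}\mathbf 1_{(0,h)}.$$
Here $c>0$ is chosen so that $\int_0^\delta x^2\rho_h=\int_0^\delta x^2\rho$, and it does not depend on $h$. This density is nonincreasing, has infinite mass and finite first moment, and equals $\rho$ above $\delta$. Again all answers are unchanged on the event above.

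The atoms from the last term have a sum with mean $c/(2h)$ and variance $c/3$. The total therefore exceeds $K$ with probability tending to one as $h\to0$, which again contradicts exactness. ∎
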